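# Feedback Lower Bounds for Pointwise Adaptation of Interventional Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional processes (IMPspec) estimate a causal function as the inner product of an outcome regression and a conditional mean embedding. The embedding learns about the outcomes only through a few hyperparameters. We show that this limits worst-case pointwise accuracy when the embedding is $s$-smooth and the causal function is $t$-smooth, with $t>s$. Our setting is a treatment–mediator–outcome chain with known treatment and mediator marginals.

For a mediator with $K\ge3$ levels, no posterior from independent priors on the two mechanisms attains the rates for both $s$ and $t$. For estimators that are linear in the outcomes once their hyperparameters are fixed, we find how many bits must pass from the outcome stage to attain both. With $u=\frac{s}{2s+1}-\frac{s}{2t+1}$, the answer is $((K-3)u+o(1))\log_2n$ at vanishing failure probability, and $((K-2)u+o(1))\log_2n$ at failure probability $O(1/n)$. For kernels with uniformly bounded eigenfunctions and eigenvalues of order $k^{-b}$, the latter confidence requires $n^{2u/(b+1)-o(1)}$ bits. This exponent is sharp whenever $u\le1/3$.

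## 1. Introduction

A causal effect is often simpler than the mechanisms behind it. A treatment may move a mediator irregularly in directions to which the outcome does not respond. The dose-response curve is then smooth, or even flat, and an uncertainty quantification method should ideally become more precise as a result.

Singh et al. (2024) write causal functions as inner products $\gamma(z)=\langle f,\mu(z)\rangle$, where $f$ is an outcome regression and $\mu$ is a conditional mean embedding. Dance et al. (2026) place independent Gaussian process (GP) priors on $f$ and $\mu$ to obtain IMPspec. Its training runs in one direction. Hyperparameters are first fitted to the outcome data, and are then passed to a weighted likelihood that tunes the embedding.

Dance et al. suggest richer posterior approximations and spectral families as ways to improve the method. We ask how far any improvement can go if this architecture is kept. The obstacle is that the right amount of smoothing for $\mu$ depends on $f$.

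**Our Contributions.** We study worst-case error at one treatment value in a mediator model.

- For categorical mediators with at least three levels, arbitrary independent priors trade off the two smoothness classes no better than a fixed bandwidth does (Theorem 3.1).
- For estimators that are linear in the outcomes given a message from the outcome stage, we bound the message length needed to adapt. The bound has the exact leading constant for categorical mediators (Theorem 4.1). It is polynomial in $n$ for Matérn-type kernels at failure probability $O(1/n)$, with a matching construction over a range of smoothness (Theorem 4.2).
- With an infinite-dimensional mediator kernel and $O(\log n)$ bits of first-stage hyperparameters, the IMPspec posterior mean cannot adapt, however it is trained (Corollary 4.3).

## 2. Background

### 2.1 Interventional Functions in a Mediator Model

We use the chain $Z\to V\to Y$, which is the graph of the toy example in Dance et al. (2026), with $W=\emptyset$ in their notation. The treatment $Z$ is uniform on $[0,1]$. The mediator $V$ has a known marginal law $\nu$ and an unknown conditional density $p(v\mid z)$ with respect to $\nu$. Thus $\int_0^1p(v\mid z)\,dz=1$. The outcome is $Y=f(V)+U$, with independent noise $U\sim\mathcal N(0,1)$.

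The regression $f$ lies in the reproducing kernel Hilbert space $\mathcal H_V$ of a bounded kernel $k_V$. The interventional function is
$$\gamma(z)=\mathbb E[Y\mid\mathrm{do}(Z=z)]=\int f(v)\,p(v\mid z)\,\nu(dv)=\langle f,\mu(z)\rangle ,$$
and our target is $\gamma(z_0)$ at $z_0=1/2$.

We observe outcome data $(V_i,Y_i)_{i\le n}$ and treatment data $(Z_i,V_i')_{i\le n}$. Either the two samples are independent (causal data fusion), or they form one dataset with $V_i'=V_i$. All results hold in both cases. Both stages of an estimator may use all mediator values and a shared random seed.

We consider two kinds of mediator.

**Assumption A (categorical).** $V$ takes $K\ge3$ values, each with positive probability, and $k_V$ is strictly positive definite.

**Assumption B (polynomial spectrum).** $k_V(v,v')=\sum_{k\ge0}\lambda_k\phi_k(v)\phi_k(v')$, where the $\phi_k$ are uniformly bounded and orthonormal in $L^2(\nu)$, $\phi_0=1$, and $\lambda_k\asymp(k+1)^{-b}$ for some $b>1$.

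Periodic Matérn kernels with uniform $\nu$ satisfy Assumption B.

### 2.2 Adapting to the Causal Function

Fix $0<s<t$, and let $\|\cdot\|_{C^s}$ be the Hölder norm on $[0,1]$, which dominates the supremum norm. Define
$$\mathcal P_s=\Big\{(f,p):\ \|f\|_{\mathcal H_V}\le1,\ \sup_v\|p(v\mid\cdot)-1\|_{C^s}\le\tfrac12\Big\}.$$
Let $\mathcal P_{s,t}$ be the subclass on which $\|\gamma\|_{C^t}\le1$, and $\mathcal P_s^0$ the subclass on which $\gamma\equiv0$. Put
$$\rho_s=\frac s{2s+1},\qquad g=\rho_t-\rho_s,\qquad u=2sg=\frac s{2s+1}-\frac s{2t+1}.$$
Note that $u+g=(2s+1)g<1/2$.

An estimator is *$(\epsilon,\delta)$-accurate* on a class if $\mathbb P(|\hat\gamma-\gamma(z_0)|>\epsilon)\le\delta$ throughout that class. A sequence of estimators *adapts with failure probability $\delta_n$* if, for large $n$, it is

- $(n^{-\rho_s+o(1)},\delta_n)$-accurate on $\mathcal P_s$, and
- $(n^{-\rho_t+o(1)},\delta_n)$-accurate on $\mathcal P_{s,t}$.

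These are the usual nonparametric rates, with room for logarithmic losses. An unrestricted estimator attains both by comparing two bandwidths (Appendix A.2.4).

## 3. Posteriors Without Feedback

Under Assumption A, call an estimator *modular* if it equals $\hat f\cdot\hat\mu$, where $\hat f\in\mathbb R^K$ does not use the treatments and $\hat\mu\in\mathbb R^K$ does not use the outcomes. The two maps are otherwise arbitrary, and neither has to be consistent.

**Theorem 3.1.** *Under Assumption A there are $c,\delta_0>0$, independent of $n$, with the following property. Let $n^{-\rho_s}\le\epsilon\le c$. If a modular estimator is $(\epsilon,\delta_0)$-accurate on $\mathcal P_s$ and $(\epsilon_0,\delta_0)$-accurate on $\mathcal P_{s,t}$, then*
$$\epsilon_0\ge c\,(n\epsilon^{1/s})^{-1/2}.$$

The right side is the standard error of a smoother with bandwidth $\epsilon^{1/s}$. If $\epsilon=n^{-\rho_s+o(1)}$, then $\epsilon_0\ge n^{-\rho_s-o(1)}$, so the extra smoothness of $\gamma$ brings no polynomial gain.

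The theorem applies to exact Bayesian inference. Take any independent priors on the outcome mechanism and on the law of $(Z,V)$. Each may be hierarchical and may depend on $n$. The likelihood factorizes, so the posterior does too, and a posterior draw of $\gamma(z_0)$ is a modular estimator. Its failure probability is the expected posterior mass at distance more than $\epsilon$ from the truth. Hence no such posterior contracts uniformly at both rates.

## 4. The Cost of Feedback

Hyperparameter training lets some outcome information reach the embedding. We measure this information in bits.

**Definition.** A *$B$-bit pipeline* first computes a message $M\in\{0,1\}^B$ without using the treatments. It then returns
$$\hat\gamma=\omega_0+\sum_{i=1}^n\omega_iY_i,$$
where the weights are arbitrary functions of $M$, the treatments, the mediators and the seed.

The IMPspec posterior mean is linear in the outcomes once its hyperparameters are fixed. The outcomes affect those hyperparameters only through the fitted parameters of $k_V$ and the outcome noise variance. If these are stored in $B$ bits, the mean is a $B$-bit pipeline. Spectral calibration changes only the posterior variance, so it does not alter this.

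### 4.1 Categorical Mediators

**Theorem 4.1.** *Under Assumption A, let a sequence of $B_n$-bit pipelines adapt with failure probability $\delta_n$.*

1. *If $\delta_n\to0$, then $B_n\ge((K-3)u-o(1))\log_2n$.*
2. *If $\delta_n=O(1/n)$, then $B_n\ge((K-2)u-o(1))\log_2n$.*

*In each regime, some adapting sequence attains the leading constant.*

*The lower bounds remain true if the faster rate is required only on $\mathcal P_s^0$. They also hold without Assumption A, whenever $\mathcal H_V$ has dimension at least $K\ge3$ in $L^2(\nu)$.*

The constants have a geometric meaning. The second stage may smooth away a rough feature of $\mu$ only if that feature is orthogonal to $f$, to precision $n^{-u}$. Up to scale and additive constants, $f$ has $K-2$ coordinates, and sending them settles the question. The directions orthogonal to a given feature have only $K-3$ coordinates. A shorter random hash can therefore test orthogonality, at the price of occasional mistakes.

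The lower bound needs more than a count of messages. The weights are applied to all the outcomes, so the output depends on $f$ with unlimited precision. We must show that this linear dependence cannot replace the missing bits.

### 4.2 Continuous Mediators

**Theorem 4.2.** *Under Assumption B, any sequence of $B_n$-bit pipelines that adapts with failure probability $O(1/n)$ satisfies*
$$B_n\ge n^{2u/(b+1)-o(1)}.$$
*This holds even if the faster rate is required only on $\mathcal P_s^0$. Conversely, $O(n^{2u/(b+1)}\log n)$ bits suffice if*
$$u\le\frac{b(b+1)}{2(b^2+b+1)}.\tag{1}$$

Condition (1) holds for every $b>1$ when $u\le1/3$, and hence for every $t$ when $s\le1$.

### 4.3 Consequences for IMPspec

**Corollary 4.3.** *Let $\mathcal H_V$ be infinite-dimensional in $L^2(\nu)$. Suppose a sequence of $O(\log n)$-bit pipelines is $(n^{-\rho_s+o(1)},o(1))$-accurate on $\mathcal P_s$. Then it is not $(n^{-\rho},o(1))$-accurate on $\mathcal P_s^0$ for any $\rho>\rho_s$.*

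*Proof.* Otherwise, choose $t$ with $\rho_s<\rho_t\le\rho$ and apply Theorem 4.1(1) with $K$ arbitrarily large. ∎

The corollary covers Gaussian kernels and any fixed number of first-stage hyperparameters stored to polynomial precision. It allows any training objective, and any treatment kernel learned from the treatment data and those hyperparameters. If the resulting posterior mean attains the rate on $\mathcal P_s$, then intervals centred on it cannot both shrink polynomially faster and cover with probability tending to one uniformly on $\mathcal P_s^0$.

## 5. Related Work

**Adaptation in Causal Estimation.** Singh et al. (2024) bound the error of the kernel estimator using the smoothness of its two components. Chau et al. (2021) and Dance et al. (2026) construct GP uncertainty estimates for such inner products. Pseudo-outcome methods can exploit the smoothness of the effect itself (Kennedy, 2023; Kim and Wang, 2026), and they pass the whole fitted regression to the second stage. Meunier et al. (2026) address failures of outcome-agnostic spectral features in instrumental variable regression. Our bounds quantify how much outcome information a pipeline needs.

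**Simultaneous Adaptation.** The closest result we know is that of Matsuda (2022). In a Gaussian sequence model with vector responses of fixed dimension, one estimator adapts to all linear combinations of the response at once under integrated loss. Theorem 3.1 shows that the pointwise analogue fails in our model by a power of $n$. The general pointwise adaptation penalty of Lepski (1990) and Brown and Low (1996) is only logarithmic.

**Priors and Communication.** Robins and Ritov (1997) and Ray and van der Vaart (2020) study prior independence between the outcome regression and the propensity score, for scalar effects. Szabó and van Zanten (2020) and Cai and Wei (2022) study the communication cost of adaptation when machines sample the same regression. Here the stages observe different mechanisms, and only the tuning information is restricted.

**Borrowed Tools.** Our lower bounds use barycentric spanners (Awerbuch and Kleinberg, 2008), the energy method for projections (Kaufman, 1968), uniform subtrees (Bourgain, 2010) and a record-counting argument in the manner of Pliss (1972). The constructions use Lepski's comparison of bandwidths, random binning (Slepian and Wolf, 1973) and inner-product sketches (see Kremer et al., 1999).

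## 6. Discussion

**Conclusion.** In the mediator model, the one-way training of IMPspec limits its pointwise accuracy. Changing the priors, likelihoods or calibration leaves the limit in place as long as the estimator remains a pipeline with few bits. Our constructions overcome it by letting a sketch of the fitted regression guide the bandwidth of the embedding.

**Limitations and Future Work.** The bounds are worst-case, and the hard laws involve cancellation between $f$ and $\mu$. They need not describe a fixed law or a typical prior draw. They do not cover tuning that sees treatments and outcomes together, as when $W$ contains $Z$, or joint posterior inference on a shared hyperparameter. The constructions use the known marginals and the values $s,t$. We leave open the exact exponent in Theorem 4.2 when (1) fails or when the failure probability decays slowly.

## A. Mathematical Results and Proofs

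Constants $c,C$ may change between lines and never depend on $n$.

### A.1 Auxiliary Results

Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$, with $\chi(0)=1$ and $\int\chi=0$. For $0<h\le1$, put $\chi_h(z)=\chi((z-z_0)/h)$, so that $\|\chi_h\|_{C^s}\le Ch^{-s}$. If $\int w\,d\nu=0$ and $\|w\|_\infty\le ch^s$, the following density is allowed in $\mathcal P_s$:
$$p(v\mid z)=1+\chi_h(z)w(v),\qquad\text{giving}\qquad\gamma(z)=\int f\,d\nu+\chi_h(z)\int fw\,d\nu.\tag{2}$$

Let $\xi$ collect the mediators, the outcome noise and the seed. Its law does not depend on $(f,p)$. Given $\xi$, the outcomes are determined by $f$, and the treatments $\mathbf Z$ are independent with densities $p(V_i'\mid\cdot)$.

**Lemma A.1.** *Let $\mathbb P,\mathbb P'$ be the laws of $\mathbf Z$ given $\xi$ under two allowed densities (2) with the same $h$. Put $\varkappa=nh\|w-w'\|_\infty^2$. For every event $E$,*
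$$|\mathbb P'(E)-\mathbb P(E)|\le(e^{C\varkappa}-1)^{1/2},\qquad\mathbb P'(E)\le(e^{C\varkappa}\,\mathbb P(E))^{1/2}.$$

*Proof.* Since $p\ge1/2$, each factor of the likelihood ratio has second moment $1+\int(p'-p)^2/p\,dz\le1+C\varkappa/n$. Multiply these bounds and apply Cauchy–Schwarz. ∎

**Lemma A.2.** *Every nonempty finite $T\subset\mathbb R^q$ has vertices $\theta_0,\dots,\theta_k\in T$, with $k\le q$, and functions $F_i:T\to[-1,1]$ summing to one, such that $F=\sum_iF(\theta_i)F_i$ on $T$ for every affine $F$.*

*Proof.* In the affine hull of $T$, choose a simplex of maximal volume with vertices in $T$. Let the $F_i$ be its barycentric coordinates. Replacing $\theta_i$ by $\theta$ multiplies the volume by $|F_i(\theta)|$, which is therefore at most one. ∎

For an integer $\kappa\ge2$ and $r=\kappa^{-J}$, let $G=\{0,r,\dots,1-r\}^q$. A *$j$-cube* is a half-open $\kappa$-adic cube of side $d_j=\kappa^jr$, where $0\le j\le J$.

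**Lemma A.3.** *Every $S\subset G$ has a subset of size at least $(2+2q\log_2\kappa)^{-J}|S|$ in which, for each $j$, all occupied $j$-cubes contain equally many points.*

*Proof.* The property holds at level $0$. Suppose it holds up to level $j$. Group the occupied $(j+1)$-cubes by $l=\lfloor\log_2(\text{number of occupied children})\rfloor$, which takes at most $1+q\log_2\kappa$ values. Keep the group containing the most points. Trim each of its cubes to $2^l$ children, which loses at most half the remaining points. ∎

### A.2 Proofs of Main Results

#### A.2.1 Proof of Theorem 3.1

We may assume $\epsilon_0\le\epsilon$, since $\epsilon\ge(n\epsilon^{1/s})^{-1/2}$. Take an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{K-1}$ of $L^2(\nu)$ and a small constant $c_0$. Put
$$f^i=c_0\phi_i,\qquad p^0=1,\qquad p^j=1+c_0\chi_1\phi_j\quad(1\le j<K).$$
Define $h$ by $c_0^2h^s=2\epsilon$, and put $\vartheta=c_1/(h^s\sqrt{nh})$. For small $c$ and $c_1$, the bounds on $\epsilon$ give $h\le1$ and $\vartheta\le1$. Let
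$$f^*=f^1-\vartheta f^2,\qquad p^*=1+c_0h^s\chi_h\phi_2,\qquad p^{**}=p^*+c_0h^s\vartheta\chi_h\phi_1.$$

All resulting pairs lie in $\mathcal P_s$, and those involving $p^0,\dots,p^{K-1}$ lie in $\mathcal P_{s,t}$. The pairs $(f^1,p^*)$ and $(f^*,p^{**})$ have $\gamma\equiv0$, while $(f^2,p^*)$ has $\gamma(z_0)=2\epsilon$. For small $c_1$, Lemma A.1 shows that probabilities under $p^*$ and $p^{**}$ differ by at most $1/4$.

Draw $\xi$ once, and then draw treatments under each $p^j$ and under $p^*$. This defines first-stage outputs $\hat f^i,\hat f^*$ and second-stage outputs $\hat\mu^j,\hat\mu^*$ on one probability space. Take $\delta_0=1/(2(K+1)^2)$. By a union bound, all of the following hold with probability at least $1/4$:

- every product with $\hat\mu^0,\dots,\hat\mu^{K-1}$ is within $\epsilon_0$ of its target;
- every $\hat f^i\cdot\hat\mu^*$ with $0\le i<K$ is within $\epsilon$ of its target;
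- $|\hat f^1\cdot\hat\mu^*|\le\epsilon_0$ and $|\hat f^*\cdot\hat\mu^*|\le\epsilon_0$.

The matrix $(\hat f^i\cdot\hat\mu^j)_{0\le i,j<K}$ is then entrywise within $\epsilon_0$ of a fixed invertible triangular matrix. For small $c$ it has a bounded inverse, and in particular the $\hat f^i$ form a basis of $\mathbb R^K$.

Let $a=\hat f^*-\hat f^1+\vartheta\hat f^2$. The targets are linear in $f$, so $|a\cdot\hat\mu^j|\le3\epsilon_0$ for $0\le j<K$. The coefficients of $a$ in the basis $(\hat f^i)$ are therefore $O(\epsilon_0)$. Each $\hat f^i\cdot\hat\mu^*$ is bounded, so $|a\cdot\hat\mu^*|\le C\epsilon_0$.

On the other hand, $a\cdot\hat\mu^*\ge\vartheta\epsilon-2\epsilon_0$. Hence $\epsilon_0\ge c\vartheta\epsilon\asymp(n\epsilon^{1/s})^{-1/2}$. ∎

#### A.2.2 Lower Bounds in Theorem 4.1

This proof and the next use one property of pipelines. Fix $\xi$, and let $f_\theta$ be affine in $\theta$. The message is then a function of $\theta$. On a set where the message is constant, the output is $L(\theta)$, where $L$ is an affine function whose coefficients depend only on $\mathbf Z$.

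Fix a small $\zeta>0$, and put
$$\epsilon=n^{-\rho_s+\zeta},\qquad\epsilon_0=n^{-\rho_t+\zeta}=n^{-g}\epsilon.$$
For large $n$, the pipeline is $(\epsilon,\delta_n)$-accurate on $\mathcal P_s$ and $(\epsilon_0,\delta_n)$-accurate on $\mathcal P_s^0$.

**The Hard Family.** Let $q=K-2$. Choose $\phi_1,\dots,\phi_{q+1}\in\mathcal H_V$ orthonormal and centred in $L^2(\nu)$. They are bounded because $k_V$ is. For $\theta\in[0,1]^q$, $x\in[-1,1]^q$ and $|y|\le3q$, set
$$f_\theta=c_0\Big(\phi_1-\sum_k\theta_k\phi_{k+1}\Big),\qquad p_{h,x,y}=1+c_0h^s\chi_h\Big(y\phi_1+\sum_kx_k\phi_{k+1}\Big).$$
For small $c_0$, these pairs lie in $\mathcal P_s$. Their target is
$$\ell(\theta)=c_0^2h^s(y-x\cdot\theta),$$
and they lie in $\mathcal P_s^0$ when $y=x\cdot\theta$.

Choose $\kappa$ with $2+2q\log_2\kappa\le\kappa^\zeta$. Let $r=\kappa^{-J}$ be the smallest power of $\kappa$ that is at least $n^{-(2s+1)(g-(s+3)\zeta)}$. For small $\zeta$,
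$$n^{-1/2}\le r\to0,\qquad rn^g\le\kappa\,n^{-u+(2s+1)(s+3)\zeta}.\tag{3}$$
We use the grid $G$ of spacing $r$ and the bandwidths $\mathsf H=\{n^{-j\zeta}:0\le j\le\lceil2/\zeta\rceil\}$.

Given $\xi$, let $R(\theta;h,x,y)$ be the probability of an error above $\epsilon$ under $(f_\theta,p_{h,x,y})$. Let $R_0(\theta;h,x)$ be the probability of an error above $\epsilon_0$ when $y=x\cdot\theta$. For $r\le d\le1$, define
$$\beta_d(\theta)=\sum_{h\in\mathsf H}\mathbb E_{x,\tau}\big[R_0(\theta;h,x)+R(\theta;h,x,x\cdot\theta+\tau)\big],$$
with $x$ uniform on $[-1,1]^q$ and $\tau$ uniform on $[-2qd,2qd]$. Then $\mathbb E_\xi\beta_d(\theta)\le C\delta_n$. Finally, define the energy of $T\subset G$ by
$$I(T)=\frac1{|T|^2}\sum_{\theta,\theta'\in T}\frac1{\|\theta-\theta'\|_\infty+r}.$$

**Lemma A.4.** *There is $c_*>0$ such that the following holds for large $n$ and every $\xi$. Suppose $T\subset G$ lies in a cube of side $d\in[r,1]$, the message is constant on $T$, and $d\,I(T)\max_T\beta_d\le c_*$. Then $|T|\le n^{qg}$.*

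*Proof.* Write $\beta=\max_T\beta_d$. Since $d\,I(T)\ge1/2$, we have $\beta\le2c_*$. Take $\theta_i$ and $F_i$ from Lemma A.2.

We first show that the vertices are estimated accurately when the hyperplane $\{\ell=0\}$ passes near a typical point of $T$. For $e\ne0$, conditioning on all coordinates of $x$ but one gives
$$\mathbb P(|x\cdot e|\le a)\le a/\|e\|_\infty.\tag{4}$$
Let $\pi_x$ be the density of $x\cdot\theta+\tau$, where $\theta$ is uniform on $T$ and $\tau$ is now uniform on $[-r,r]$. By (4),
$$\mathbb E_x\int\pi_x^2\le\frac1{2r|T|^2}\sum_{\theta,\theta'\in T}\mathbb P\big(|x\cdot(\theta-\theta')|\le2r\big)\le CI(T).$$

Put $\Phi(x,y)=\min\{1,\sum_{i,h}R(\theta_i;h,x,y)\}$. The support of $\pi_x$ lies within $2qd$ of each $x\cdot\theta_i$. The expected integral of $\Phi^2$ over this support is therefore at most $Cd\beta$. For small $c_*$, Cauchy–Schwarz gives
$$\mathbb E_x\int\Phi\,\pi_x\le C\sqrt{\beta\,d\,I(T)}\le1/20.$$
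So at least half the points $\theta\in T$ satisfy $\mathbb E_{x,\tau}\Phi(x,x\cdot\theta+\tau)\le1/10$.

Suppose $|T|>n^{qg}$. The $F_i$ sum to one, so they have at most $q$ free coordinates. By pigeonhole, two distinct points $\theta,\theta'$ in this half satisfy
$$\max_i|F_i(\theta)-F_i(\theta')|\le Cn^{-g}.$$
Let $r'=\|\theta-\theta'\|_\infty\in[r,1]$ and $h_*=(n^{1+\zeta}r'^2)^{-1/(2s+1)}\in[n^{-2},1]$. Choose $h\in\mathsf H$ with $n^{-\zeta}h_*\le h\le h_*$. Then
$$nh^{2s+1}r'^2\le n^{-\zeta},\qquad h^sr'\ge n^{-\rho_s-(s+1)\zeta}\,r^{1/(2s+1)}\ge n^\zeta\epsilon_0.\tag{5}$$

Draw $x$ and $\tau$, and draw $\mathbf Z$ under $p_{h,x,x\cdot\theta+\tau}$. We bound three kinds of failure.

- Some vertex has $|L(\theta_i)-\ell(\theta_i)|>\epsilon$ with probability at most $1/10$.
- Each of $|L(\theta)|$ and $|L(\theta')|$ exceeds $\epsilon_0$ with probability at most $\beta+o(1)$. Indeed, moving $y$ to $x\cdot\theta$ or $x\cdot\theta'$ changes it by at most $(q+1)r'$, so Lemma A.1 and (5) apply.
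- By (4), $|x\cdot(\theta-\theta')|<r'/10$ with probability at most $1/10$.

Some outcome avoids all these failures. For that outcome, Lemma A.2 applied to $L-\ell$ gives
$$c_0^2h^sr'/10\le|\ell(\theta)-\ell(\theta')|\le2\epsilon_0+Cn^{-g}\epsilon\le C\epsilon_0.$$
This contradicts (5) for large $n$. ∎

**Failure Probability $O(1/n)$.** Fix $\xi$ for which the average of $\beta_1$ over $G$ is $O(1/n)$. At least half of $G$ has $\beta_1=O(1/n)$. Among these points, one message is shared by a set $T$ with $|T|\ge2^{-B_n-1}r^{-q}$. Since $I(T)\le1/r\le\sqrt n$, Lemma A.4 applies with $d=1$ and gives
$$2^{B_n+1}\ge(rn^g)^{-q}.$$
Part 2 follows from (3), because $\zeta$ is arbitrary.

**Vanishing Failure Probability.** We now need a piece of a message class whose normalized energy $d\,I(T)$ is bounded. Apply the same averaging to $\bar\beta=(J+1)^{-1}\sum_j\beta_{d_j}$, and then apply Lemma A.3. This gives $\xi$ and a set $S\subset G$ such that:

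- the message is constant on $S$, and $\bar\beta\le C\delta_n$ on $S$;
- $|S|\ge2^{-B_n-1}r^{-q+\zeta}$;
- every occupied $j$-cube contains the same number $m_j$ of points of $S$.

Put $A_j=m_j\kappa^{-j(1+\zeta)}$, so that $A_0=1$ and $A_{j+1}\le\kappa^qA_j$. We claim that, for large $n$,
$$A_J<n^{(q-1)g+2\zeta}.\tag{6}$$

Suppose not. Call $j$ a *record* if $A_j=\max_{i\le j}A_i\ge n^{(q-1)g+\zeta}$. The running maximum grows by a factor of at most $\kappa^q$ per step, and above this threshold it grows only at records. Since $\kappa^J\le\sqrt n$, the number of records is at least
$$\frac{\zeta\log n}{q\log\kappa}\ge\frac{\zeta(J+1)}q.$$
Hence, at some record $j$, the average of $\beta_{d_j}$ over $S$ is at most $C\delta_n$. The same bound holds in some occupied $j$-cube. That cube contains a set $T\subset S$ with $|T|\ge m_j/2$ and $\max_T\beta_{d_j}\le C\delta_n$.

At most $3^qm_i$ points of $S$ lie within sup-distance $d_i$ of a given point. Because $j$ is a record, $m_i/d_i\le\kappa^{-\zeta(j-i)}m_j/d_j$ for $i\le j$. Therefore
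$$I(T)\le\frac C{m_j}\sum_{i\le j}\frac{m_i}{d_i}\le\frac C{d_j}.$$
Since $\delta_n\to0$, Lemma A.4 gives $m_j\le2n^{qg}$. Also $m_j\le\kappa^{qj}$, so
$$A_j\le m_j\kappa^{-j}\le m_j^{1-1/q}\le2n^{(q-1)g}.$$
This contradicts the definition of a record and proves (6).

Substituting $A_J=|S|r^{1+\zeta}$ into (6) gives $2^{B_n+1}\ge(rn^g)^{-(q-1)}n^{-3\zeta}$. Part 1 follows from (3). ∎

#### A.2.3 Lower Bound in Theorem 4.2

Fix $0<\alpha<2u/(b+1)$ and let $q=\lfloor n^\alpha\rfloor$. It suffices to rule out $2^{B_n}\le e^{q/16}$ for large $n$, so assume this inequality. We compare the slope of $L$ across a hyperplane at two scales.

**The Hard Family.** Keep $\epsilon$ and $\epsilon_0$ as above, and set
$$a=q^{-(b+1)/2},\quad\Gamma=n^{2\zeta}\epsilon,\quad h=n^{-1/(2t+1)-4\zeta},\quad d=n^{-\zeta},\quad r=n^{-g-\zeta}.$$
We have $\alpha<u$ and $u+g<1/2$. For small enough $\zeta$, it follows that
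$$nh\Gamma^2r^2=1,\qquad\frac{\Gamma\log n}{ah^s}\to0,\qquad qn^g\le n^{1/2-\zeta}.\tag{7}$$
For $\theta\in\{\pm1\}^q$, let $f_\theta=c_0(\phi_1-a\sum_k\theta_k\phi_{k+1})$. Its norm in $\mathcal H_V$ is at most one for small $c_0$.

Draw $x\sim\mathcal N(0,I_q/q)$ and put $w_x^0=\sum_kx_k\phi_{k+1}$. To make this function uniformly small, let $\tilde w_x=w_x^0\,\mathbf 1\{|w_x^0|>\log n\}$ and
$$w_x=w_x^0-\tilde w_x+\sum_{k=0}^{q+1}\langle\tilde w_x,\phi_k\rangle_{L^2(\nu)}\,\phi_k.$$
The coefficients on $\phi_0,\dots,\phi_{q+1}$ are unchanged. Each $w_x^0(v)$ is Gaussian with bounded variance, so $\mathbb E\|\tilde w_x\|_{L^1}\le Ce^{-c\log^2n}$. Hence $\|w_x\|_\infty\le2\log n$ with probability $1-o(1)$.

For such $x$ and for $|y|\le2\log n$, let
$$p_{x,y}=1+\frac\Gamma{c_0a}\,\chi_h\,(w_x+ay\phi_1).$$
By (2) and (7), $(f_\theta,p_{x,y})\in\mathcal P_s$. The target is $\ell(\theta)=\Gamma(y-x\cdot\theta)$, and $\gamma\equiv0$ when $y=x\cdot\theta$.

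Define $R$ and $R_0$ as before, setting them to zero where $p_{x,y}$ is undefined. Averaging over $\xi$ and $\theta$ gives a value of $\xi$ and a set $T$ with constant message, such that $|T|\ge2^{q-B_n-1}$ and
$$\mathbb E_x\Big[R_0(\theta;x)+\int R(\theta;x,y)\,dy\Big]\le\beta:=\frac{C\log n}n\qquad(\theta\in T).\tag{8}$$
By Hoeffding's inequality, a Hamming ball of radius $q/4$ has at most $2^qe^{-q/8}$ points. Two independent uniform points of $T$ are therefore that close with probability at most $2e^{-q/16}$.

**Slopes at Two Scales.** Fix an integer $m\ge1/\zeta$. Choose a bounded $\psi$ supported in $[-1,1]$ with $\int\tau^j\psi(\tau)\,d\tau=\mathbf 1\{j=1\}$ for $0\le j\le m$. Put $\psi_r(\tau)=r^{-2}\psi(\tau/r)$ and
$$D_rF(x,y)=\frac1{|T|}\sum_{\theta\in T}F(\theta)\,\psi_r(y-x\cdot\theta).$$
Define $\psi_d$ and $D_d$ in the same way.

At Hamming distance at least $q/4$, the variable $x\cdot(\theta-\theta')$ has variance at least one. For a fixed $F$ with $|F|\le1$, this gives
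$$\mathbb E_x\Big|\frac1{|T|}\sum_{\theta\in T}F(\theta)e^{i\omega x\cdot\theta}\Big|^2\le e^{-\omega^2/2}+2e^{-q/16}.$$
The moment conditions bound the Fourier transform of $\psi_r-\psi_d$ by $Cd^m|\omega|^{m+1}$. Also $\|\psi_r-\psi_d\|_2^2\le Cr^{-3}$. By Plancherel's theorem,
$$\mathbb E_x\int|D_rF-D_dF|^2\,dy\le C\big(d^{2m}+r^{-3}e^{-q/16}\big)\le Cn^{-2}.\tag{9}$$

**The Contradiction.** Take $\theta_i$ and $F_i$ from Lemma A.2, and let $e=L-\ell$. Let $E$ be the event that $\|w_x\|_\infty\le2\log n$, $|y|\le\log n$ and $\max_i|e(\theta_i)|\le\epsilon$. On $E$, we have $|e|\le(q+1)\epsilon$ throughout $T$. Write
$$[\![X]\!]=\mathbb E_x\int\mathbb E_{\mathbf Z}[\mathbf 1_EX]\,dy,$$
where $\mathbf Z$ is drawn under $p_{x,y}$. We need four estimates.

1. For every $x$, $\int D_r\ell\,dy=\Gamma$. Since $\int|\tau\psi_r(\tau)|\,d\tau\le C$ and $x\cdot\theta\sim\mathcal N(0,1)$, the restrictions on $x$ and $y$ change the expectation by $o(\Gamma)$. Since $|D_r\ell|\le C\Gamma/r$, the restriction on the vertices changes it by at most $C\Gamma q\beta/r=o(\Gamma)$, using (7) and (8). Thus $[\![D_r\ell]\!]=(1+o(1))\Gamma$.

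2. Fix $\theta\in T$ and $|\tau|\le r$, and let $y=x\cdot\theta+\tau$. By Lemma A.1, (7) and (8), the event $E\cap\{|L(\theta)|>\epsilon_0\}$ has probability at most $C\sqrt\beta$, averaged over $x$. Hence
$$[\![\,|D_rL|\,]\!]\le\frac Cr\big(\epsilon_0+(q\epsilon+\Gamma r)\sqrt\beta\big)\le\frac{C\epsilon_0}r=Cn^\zeta\epsilon.$$

3. Splitting according to whether $|e(\theta)|\le\epsilon$, and using (8), gives
$$[\![\,|D_de|\,]\!]\le C\epsilon/d+Cq\epsilon\beta/d^2\le Cn^\zeta\epsilon.$$

4. On $E$, Lemma A.2 gives $|D_re-D_de|\le\epsilon\sum_i|D_rF_i-D_dF_i|$. By (9) and Cauchy–Schwarz,
$$[\![\,|D_re-D_de|\,]\!]\le C\epsilon q\sqrt{\log n}/n\le\epsilon.$$

Since $D_r\ell=D_rL-D_de-(D_re-D_de)$, these estimates give $\Gamma\le Cn^\zeta\epsilon$. This contradicts $\Gamma=n^{2\zeta}\epsilon$. ∎

#### A.2.4 Pipelines Attaining the Bounds

Write $X\prec a$ if, for every $C'$, there is $C$ such that $\mathbb P(|X|>a\log^Cn)\le n^{-C'}$ for large $n$, uniformly over the class in question.

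**Two Linear Estimators.** Under Assumption A, take the basis of A.2.1 and $Q=K-1$. Under Assumption B, take $Q=n$. In dot products, $f$ denotes its coefficient vector on $\phi_0,\dots,\phi_Q$.

Let $\mathsf k$ be a bounded kernel on $[-\frac12,\frac12]$ with integral one and vanishing moments of orders $1,\dots,\lceil t\rceil$. Using disjoint halves of the indices, define
$$\hat f_k=\operatorname{avg}_i\,Y_i\phi_k(V_i),\qquad\hat\mu_{h,k}=\operatorname{avg}_i\,\frac1h\,\mathsf k\Big(\frac{Z_i-z_0}h\Big)\phi_k(V_i')\qquad(k\le Q),$$
except that $\hat\mu_{h,0}=1$. Put $\bar\mu_h=\mathbb E\hat\mu_h$. For fixed $w$ and $1/n\le h\le1$, Bernstein's inequality gives
$$(\hat f-f)\cdot w\prec\frac{|w|}{\sqrt n},\qquad(\hat\mu_h-\bar\mu_h)\cdot w\prec\frac{\|\sum_{k\ge1}w_k\phi_k\|_\infty}{\sqrt{nh}}.\tag{10}$$
The first bound uses variance $O(|w|^2)$ and $\|\sum_kw_k\phi_k\|_\infty\le C\sqrt n\,|w|$.

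Bessel's inequality and (10) give $|\hat\mu_h|\prec h^{-1/2}$. Every subseries of $f$ is uniformly bounded, and truncating $f$ at $Q$ changes it by $O(n^{-1/2})$ in $L^2(\nu)$. The two halves are independent, so (10) applies conditionally with $w=\hat\mu_h$. Adding the usual kernel bias, $\hat\gamma_h=\hat f\cdot\hat\mu_h$ satisfies
$$\hat\gamma_h-\gamma(z_0)\prec(nh)^{-1/2}+h^s\quad\text{on }\mathcal P_s.\tag{11}$$
The same holds with $h^t$ in place of $h^s$ on $\mathcal P_{s,t}$.

**Reduction to a Test.** Put
$$h_s=n^{-1/(2s+1)},\quad h_t=n^{-1/(2t+1)},\quad\epsilon_n=n^{-\rho_s},\quad\Lambda=e^{\sqrt{\log n}}.$$
Let $\Delta=\hat\mu_{h_t}-\hat\mu_{h_s}$ and $S=\hat f\cdot\Delta$. Bessel's inequality gives $|\mathbb E\Delta|\le Ch_t^s=Cn^u\epsilon_n$. By (10), every fixed index set $\mathcal I$ satisfies
$$|\Delta_{\mathcal I}|\prec\big(n^u+|\mathcal I|^{1/2}\big)\epsilon_n.\tag{12}$$

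Suppose the second stage has a test that accepts when $|S|\le\Lambda\epsilon_n$, and rejects when $|S|$ exceeds some threshold $n^{o(1)}\epsilon_n$. Return $\hat\gamma_{h_t}$ on acceptance and $\hat\gamma_{h_s}$ otherwise. This is a pipeline. On $\mathcal P_s$, its output is within $n^{o(1)}\epsilon_n$ of $\hat\gamma_{h_s}$. On $\mathcal P_{s,t}$, (11) gives $S\prec\epsilon_n$, so the test accepts. The pipeline therefore adapts, with the failure probability of the test plus $O(1/n)$.

**Categorical Mediators: Quantization.** Let $q=K-2$, and note that $\Delta_0=0$. Send the index $k^*\ge1$ maximizing $|\hat f_k|$. If $|\hat f_{k^*}|\notin[1/n,n]$, send a flag on which the test accepts. Since $|\hat f|\prec1$ and (12) holds, this is correct outside an event of probability $O(1/n)$.

Otherwise, send a power of two $m\in[|\hat f_{k^*}|,2|\hat f_{k^*}|)$, using $O(\log\log n)$ bits. Let $\theta\in[-1,1]^q$ list the ratios $\hat f_k/\hat f_{k^*}$ for $k\ne0,k^*$. The second stage knows the affine function
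$$\ell(\theta)=\frac m{2\Lambda\epsilon_n}\Big(\Delta_{k^*}+\sum_k\theta_k\Delta_k\Big),$$
which satisfies $|\ell(\theta)|\le|S|/(\Lambda\epsilon_n)\le2|\ell(\theta)|$. By (12), its slope $\sigma=\|\nabla\ell\|_1$ is at most $n^u$ with probability $1-O(1/n)$.

Send the grid cube of side $n^{-u}$ containing $\theta$, and accept if it meets $\{|\ell|\le1\}$. The test accepts whenever $|\ell(\theta)|\le1$, and acceptance implies $|\ell(\theta)|\le2$. The cost is $(qu+o(1))\log_2n$ bits, which attains Theorem 4.1(2).

**Categorical Mediators: Hashing.** Replace the last step as follows. Let $J=\lceil\sqrt{\log n}\rceil$ and $\kappa=\lceil(2n^u)^{1/J}\rceil=n^{o(1)}$. At depth $j\le J$, partition $[-1,1]^q$ into nested cubes of side $2\kappa^{-j}$. The seed gives each cube an independent uniform label from a set of size $J\kappa^{q-1}$. Send the labels of the cubes containing $\theta$ at depths $1,\dots,J$. This costs $((q-1)u+o(1))\log_2n$ bits.

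The second stage takes the largest $j\le J$ with $2\kappa^{-j}\sigma\ge1$, or $j=0$ if there is none. It accepts if some depth-$j$ cube meets $\{|\ell|\le1\}$ and, together with its ancestors, matches the transmitted labels. It always accepts when $|\ell(\theta)|\le1$.

Suppose $|\ell(\theta)|>\kappa+1$. The function $\ell$ varies by at most $\kappa$ on a depth-$j$ cube, so the cube containing $\theta$ misses $\{|\ell|\le1\}$. If $j=0$, the test rejects.

If $j\ge1$, each column of cubes along the steepest coordinate of $\ell$ contains at most $4q+1$ cubes meeting $\{|\ell|\le1\}$. So at most $C\kappa^{(q-1)(j-i)}$ such cubes have their last common ancestor with $\theta$ at depth $i$. Each matches the labels with probability $(J\kappa^{q-1})^{-(j-i)}$. Summing over $i<j$ bounds the probability of acceptance by $C/(J-1)\to0$. This attains Theorem 4.1(1).

**Polynomial Spectrum.** Let $D=\lceil n^{2u/(b+1)}\rceil$ and $D'=\lceil n^{2u/b}\rceil$. Split the indices into a head $k\le D$, a middle block $\mathcal I=(D,D']$ and a tail $k>D'$. Send the head of $\hat f$, together with $G_l\cdot\hat f_{\mathcal I}$ for $l\le D$, where the $G_l$ are independent standard Gaussian vectors from the seed. Clip each number to $[-n,n]$ and round it to a multiple of $n^{-4}$. This costs $O(D\log n)$ bits and introduces negligible error.

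Estimate $S$ by its head plus $D^{-1}\sum_l(G_l\cdot\hat f_{\mathcal I})(G_l\cdot\Delta_{\mathcal I})$. For the omitted tail, write
$$\hat f\cdot\Delta=(\hat f-f)\cdot\Delta+f\cdot(\Delta-\mathbb E\Delta)+f\cdot\mathbb E\Delta,$$
with each product restricted to $k>D'$. The first two terms are $\prec\epsilon_n$ by (10) and (12). The third is at most $CD'^{-b/2}n^u\epsilon_n\le C\epsilon_n$.

For the middle block, Bernstein's inequality for products of Gaussians bounds the sketching error by
$$\prec\frac{|\hat f_{\mathcal I}|\,|\Delta_{\mathcal I}|}{\sqrt D}\prec\frac{\big(D^{-b/2}+\sqrt{D'/n}\big)\,n^u\epsilon_n}{\sqrt D}.$$
Here we used (10), (12) and $\sqrt{D'}\le Cn^u$. Condition (1) gives $D'/n\le CD^{-b}$, so this error is $\prec D^{-(b+1)/2}n^u\epsilon_n\le\epsilon_n$.

The total error in estimating $S$ is thus $\prec\epsilon_n$. Accepting when the estimate has modulus at most $2\Lambda\epsilon_n$ gives the required test, with failure probability $O(1/n)$. This completes the proofs of Theorems 4.1 and 4.2. ∎
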